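\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{schedule}{Step-size Schedule}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}

\title{A Short Proof of the Optimal Rates for\\ Stochastic Complementary Composite Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Aspremont, Guzm\'an and Lezane bounded the number of stochastic gradients needed to minimize a weakly smooth convex function plus a uniformly convex regularizer. We give a short, self-contained proof of their accelerated bounds, in expectation and with high probability, using their algorithm with different step-sizes. A geometric series replaces their restarting scheme, and one Taylor estimate replaces their concentration analysis. The resulting theorem is also stronger. The feasible set may be unbounded, and outside the smooth and strongly convex case, neither the step-sizes nor the initialization cost depend on the condition number.
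\end{abstract}

\section{Introduction}

Many regularized learning problems have the form
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \Psi(x):=F(x)+H(x),
\end{equation}
where $\X\subseteq\R^d$ is closed and convex, $F$ is a convex loss observed through noisy gradients, and $H$ is a known penalty. The problem is called \emph{complementary} \cite{DG} when $F$ supplies the smoothness and $H$ supplies the curvature. Precisely, $F$ is $(L,\kappa)$-weakly smooth and $H$ is $(\mu,q)$-uniformly convex in the same arbitrary norm, with $1<\kappa\le2\le q<\infty$. Least squares with the penalty $\|x\|_q^q$ is a typical instance.

D'Aspremont, Guzm\'an and Lezane \cite{AGL} solved \eqref{eq:problem} at a nearly optimal rate by \emph{accelerated composite stochastic mirror-descent} (ACSMD, Algorithm~\ref{alg} below). To state their result, suppose that $\kappa<q$, let $\sigma$ be the noise level and $x^\star$ the minimizer, and set
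\begin{equation}\label{eq:notation}
p:=\frac{q}{q-1},\qquad \nu:=\frac{q\kappa}{q-\kappa}>p,\qquad
B:=\Big(\frac{L^q}{\mu^\kappa}\Big)^{\frac1{q-\kappa}},\qquad S:=\frac{\sigma^p}{\mu^{p-1}}.
\end{equation}
With $D^H$ the Bregman divergence of $H$, the initial error and the error after $T$ steps are
\[
V_0:=D^H(x^\star,x_1),\qquad \Err_T:=\Psi(x^{ag}_{T+1})-\Psi(x^\star)+D^H(x^\star,x_{T+1}).
\]
Throughout, $\lesssim$ hides factors that depend only on $q$ and $\kappa$. The main theorem of \cite{AGL} (Theorem~3.4 there) gives, for all $T\ge1$, the rate
\begin{equation}\label{eq:target}
\E\,\Err_T\lesssim\Big(\frac L\mu\Big)^{\frac{\nu-1}q}\frac{V_0}{T^{\nu-1}}+\frac{B}{T^{\nu-1}}+\frac{S}{T^{p-1}}.
\end{equation}
It also gives a tail bound when the noise is light-tailed and $\X$ has finite diameter $R$. The optimality gap then exceeds this rate by $O(\Omega\sigma R/\sqrt T+\Omega S/T^{p-1})$ with probability at most $e^{-\Omega}$ plus a second tail term. Restarting the method turns these statements into the complexity bounds of Table~\ref{tab}.

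\subsection{Contributions}

We prove all of these bounds at once, in Theorem~\ref{thm:main}. For every $n\ge0$, a single run of ACSMD achieves
\[
\E\,\Err_{n+T}\lesssim\frac{2^{-n}V_0}{T^{\nu+1}}+\frac{B}{T^{\nu-1}}+\frac{S}{T^{p-1}}.
\]
Under light tails, the same bound holds with probability $1-e^{-\Omega}$ after $S$ is replaced by $(1+\Omega)S$. The choice $n=0$ gives \eqref{eq:target} and its tail bound, and $n\approx\log_2(V_0/\epsilon)$ gives the complexity.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|}
\hline
Cost & Restarted ACSMD \cite{AGL} & Theorem~\ref{thm:main}\\
\hline\hline
Initialization & $\big(\frac L\mu\big)^{1/q}\log\frac{V_0}\epsilon$ & $\log\frac{V_0}\epsilon$\\
Deterministic & $\big[\big(\frac L\mu\big)^{\kappa}\big(\frac L\epsilon\big)^{q-\kappa}\big]^{\frac1{q\kappa-q+\kappa}}$ & the same\\
Stochastic & $\frac\sigma\mu\big(\frac\sigma\epsilon\big)^{q-1}$ & the same\\
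Confidence $1-\beta$ & $\big(\frac{\sigma R}\epsilon\ln\frac2\beta\big)^2+\frac\sigma\mu\big(\frac\sigma\epsilon\ln\frac2\beta\big)^{q-1}$ & $\frac\sigma\mu\big(\frac\sigma\epsilon\ln\frac2\beta\big)^{q-1}$\\
\hline
\end{tabular}
\caption{Additive terms in the oracle complexity for accuracy $\epsilon$ when $\kappa<q$. The deterministic cost is written as in \cite[Section~4.1]{AGL}.}
\label{tab}
\end{table}

The proof in \cite{AGL} combines a descent inequality with an inexact-gradient lemma, a restarting lemma, moment generating function bounds in two regimes, martingale tail bounds in three regimes, and a separate tail bound for the noise norms. We keep the descent inequality, which is standard. The rest is replaced as follows.

\paragraph{No restarts.} When $\kappa<q$, the curvature of $H$ absorbs the linearization error of $F$, up to a finite remainder, whatever the step-sizes are. We therefore drop the step-size constraint involving $L/\mu$ that is imposed in \cite{AGL}. This lets us begin with $n$ steps whose weights double. These steps divide the initial error by $2^n$. Their weights sum to less than one, so together they contribute about as much error as a single step.

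\paragraph{One concentration estimate.} We bound the martingale increments by the potential function itself, without using $R$. Both noise terms can then be handled together by one second-order Taylor bound, with no distinction between regimes.

\paragraph{Scope.} Two adjustments to the statement in the arXiv version of \cite{AGL} are necessary, as Appendix~\ref{app} shows. The factor $L/\mu$ in \eqref{eq:target} has to be read as $\max\{1,L/\mu\}$, and we read it so. Also, \eqref{eq:target} can fail for the particular step-sizes printed there, so any proof has to change them. The case $\kappa=q=2$ is covered in Remark~\ref{rem:smooth}. Lower bounds are separate results, which we recall in Section~\ref{sec:lower}.

\subsection{Related Work}

The complementary model and its deterministic theory are due to Diakonikolas and Guzm\'an \cite{DG}. The closest work to ours is \cite{AGL}, from which we take the algorithm, the assumptions and the potential function. We know of no other proof of its theorem in this generality. The descent computation goes back to Tseng \cite{Tseng}, Lan \cite{Lan}, and Ghadimi and Lan \cite{GL}.

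Absorbing a H\"older remainder into a curvature term is the idea behind Nesterov's universal methods \cite{Nes15}. For deterministic strongly convex problems, Ito \cite{Ito} obtained optimal weakly smooth rates without knowing the H\"older constant. Deterministic acceleration without restarts, under uniform convexity or growth conditions, is studied in \cite{Park,KVDG}. A constant step followed by decreasing steps is a known way to forget the initial point in smooth, strongly convex stochastic optimization; see Stich \cite{Stich} and Kulunchakov and Mairal \cite{KM}. Our weights adapt that device.

Harvey, Liaw, Plan and Randhawa \cite{HLPR} analyzed stochastic gradient descent through recursions whose noise is bounded by the process itself. Ene and Nguyen \cite{EN} used this principle, with a joint expansion of the two noise terms, to remove the diameter from bounds for accelerated mirror descent under sub-Gaussian noise. See \cite{LNNEN,LZ} for extensions. Lemma~\ref{lem:rec} is a version of their argument for all $q\ge2$. In place of their auxiliary weights and backward induction it absorbs a running maximum, which is also a familiar device (see, e.g., \cite{CH}).

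\section{Preliminaries}

Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$. Let $1<\kappa\le2\le q<\infty$ and $p=q/(q-1)$.

\begin{definition}
The \emph{Bregman divergence} of $f$ is $D^f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For $L\ge0$ and $\mu>0$, we call $f$ \emph{$(L,\kappa)$-weakly smooth} if $D^f(x,y)\le\frac L\kappa\|x-y\|^\kappa$ on $\X$, and \emph{$(\mu,q)$-uniformly convex} if $D^f(x,y)\ge\frac\mu q\|x-y\|^q$ on $\X$.
\end{definition}

Adding an affine function to $f$ does not change $D^f$. We also need one scalar inequality: for $b,v\ge0$, $c>0$ and $0<k<q$,
\begin{equation}\label{eq:scalar}
bv^k-cv^q\le(b^q/c^k)^{\frac1{q-k}}.
\end{equation}
Indeed, the left side is positive only if $v<(b/c)^{1/(q-k)}$, and then $bv^k$ is at most the right side.

\subsection{The Stochastic Oracle Model}

The hypotheses are those of \cite{AGL}. The loss $F$ is convex and $(L,\kappa)$-weakly smooth. The regularizer $H$ is $(\mu,q)$-uniformly convex and differentiable; we use differentiability only at the iterates $x_t$. We can minimize $H$ plus any linear function over $\X$. Each oracle call at a point $x$ draws an independent sample $\xi$ and returns $G(x,\xi)$.

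\begin{assumption}\label{as:moment}
For all $x\in\X$, $\ \E\,G(x,\xi)=\nabla F(x)$ and $\E\|G(x,\xi)-\nabla F(x)\|_*^p\le\sigma^p$.
\end{assumption}

The tail bounds need one more hypothesis. When $\sigma=0$ we read $0/0$ as $0$.

\begin{assumption}\label{as:tail}
For all $x\in\X$, $\ \E\exp\big(\|G(x,\xi)-\nabla F(x)\|_*^p/\sigma^p\big)\le2$.
\end{assumption}

\subsection{A Self-Bounding Recursion}

The next lemma contains all the probability in the proof. It uses Ville's maximal inequality: a nonnegative supermartingale started at $1$ ever exceeds $u>0$ with probability at most $1/u$. We write $\E_{t-1}$ for expectation given the history up to time $t-1$.

\begin{lemma}\label{lem:rec}
Let $P_0,\delta_t,s_t\ge0$ be constants, and let $P_t\ge0$, $Z_t\ge0$ and $W_t$ be adapted random variables, for $1\le t\le N$. Suppose that $\E_{t-1}W_t=0$, $\E_{t-1}Z_t\le1$, and
\begin{equation}\label{eq:rec}
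P_t\le P_{t-1}+\delta_t+s_tZ_t+W_t,\qquad |W_t|\le(s_tZ_t)^{1/p}P_{t-1}^{1/q}.
\end{equation}
Put $\bar\delta:=P_0+\sum_{t\le N}\delta_t$ and $\bar s:=\sum_{t\le N}s_t$. Then $\E P_N\le\bar\delta+\bar s$. If also $\E_{t-1}e^{Z_t}\le2$ for all $t$, then
\[
\PP\big[P_N>2\bar\delta+(4+512\,\Omega)\,\bar s\big]\le e^{-\Omega}\qquad(\Omega>0).
\]
\end{lemma}

\begin{proof}
Since $|W_t|\le s_tZ_t+P_{t-1}$, all variables are integrable by induction. Taking expectations in \eqref{eq:rec} gives the first claim.

The second claim is trivial if $\bar s=0$. Otherwise, multiply $P,\delta,s,W$ by a common factor so that $\bar s=\frac12$. Let $Y_t:=s_tZ_t+W_t$ and $h_t:=s_t(1+P_{t-1})$. As $s_t\le1$ and $\frac1q\le\frac12\le\frac1p$, we have
\[
|W_t|\le Z_t^{1/p}\min\{h_t^{1/q},h_t^{1/2}\},\qquad s_t\le\min\{1,h_t^{1/2}\}.
\]
The first entries of the minima, with Young's inequality, and the second entries give respectively
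\[
|Y_t|\le2Z_t+h_t/2,\qquad |Y_t|\le(1+2Z_t)\,h_t^{1/2}\le8e^{Z_t/4}h_t^{1/2}.
\]
For $\lambda:=1/128$ it follows that $Y_t^2e^{\lambda|Y_t|}\le64\,h_te^{\lambda h_t/2}e^{Z_t}$. The Taylor bound $e^y\le1+y+\frac12y^2e^{|y|}$ now yields
\[
\E_{t-1}e^{\lambda Y_t}\le1+\lambda s_t+\tfrac{\lambda h_t}2e^{\lambda h_t/2}
\le\big(1+\lambda s_t+\tfrac{\lambda h_t}2\big)e^{\lambda h_t/2}\le e^{\lambda(s_t+h_t)}.
\]
So $\exp\big(\lambda\sum_{i\le t}(Y_i-s_i-h_i)\big)$ is a supermartingale. Let $P^*:=\max_{0\le t\le N}P_t$. By Ville's inequality, with probability at least $1-e^{-\Omega}$,
\[
\sum_{i\le t}Y_i\le\sum_{i\le t}s_i(2+P_{i-1})+128\,\Omega\le1+\tfrac12P^*+128\,\Omega\qquad\text{for all }t\le N.
\]
On this event, summing \eqref{eq:rec} gives $P^*\le\bar\delta+1+\frac12P^*+128\,\Omega$. Thus $P^*\le2\bar\delta+2+256\,\Omega$, which is the claim for $\bar s=\frac12$.
\end{proof}

\section{Algorithm}

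\subsection{Accelerated Method}

Given positive step-sizes $(\alpha_t,\gamma_t)$, let $A_t:=\sum_{i=1}^t\alpha_i$ and $\theta_t:=\alpha_t/A_t$. In particular, $A_0=0$ and $\theta_1=1$.

\begin{algorithm}[ht]
\caption{ACSMD \cite{AGL}}\label{alg}
\begin{algorithmic}
\Require $x_1=x_1^{ag}\in\X$, step-sizes $(\alpha_t,\gamma_t)$, number of steps $N$
\For{$t=1,\dots,N$}
\State $x_t^{md}=(1-\theta_t)x_t^{ag}+\theta_tx_t$
\State $x_{t+1}=\arg\min_{x\in\X}\big\{\alpha_t[\langle G(x_t^{md},\xi_t),x\rangle+H(x)]+\gamma_tD^H(x,x_t)\big\}$
\State $x_{t+1}^{ag}=(1-\theta_t)x_t^{ag}+\theta_tx_{t+1}$
\EndFor
\State \Return $x^{ag}_{N+1}$
\end{algorithmic}
\end{algorithm}

We first analyze general step-sizes, under a single condition.

\begin{schedule}\label{sched}
For all $t\ge1$, $\ \gamma_{t+1}\le\gamma_t+\alpha_t$.
\end{schedule}

\begin{theorem}\label{thm:general}
Run Algorithm~\ref{alg} under Schedule~\ref{sched} and Assumption~\ref{as:moment}. Define
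\begin{gather*}
P_t:=A_t\big[\Psi(x^{ag}_{t+1})-\Psi(x^\star)\big]+\gamma_{t+1}D^H(x^\star,x_{t+1}),\\
c_t:=\frac{\mu\gamma_t}{2q},\qquad
\delta_t:=\sup_{v\ge0}\Big\{\frac L\kappa A_t(\theta_tv)^\kappa-c_tv^q\Big\},\qquad
s_t:=\frac{(\sigma\alpha_t)^p}{c_t^{p-1}},
\end{gather*}
and let $\bar\delta:=\gamma_1V_0+\sum_{t\le N}\delta_t$ and $\bar s:=\sum_{t\le N}s_t$. Then $\E P_N\le\bar\delta+\bar s$. If Assumption~\ref{as:tail} also holds, then $\PP[P_N>2\bar\delta+(4+512\,\Omega)\bar s]\le e^{-\Omega}$ for all $\Omega>0$.
\end{theorem}

\begin{proof}
We may assume $\bar\delta<\infty$. Set
\[
\Delta_t:=G(x_t^{md},\xi_t)-\nabla F(x_t^{md}),\qquad Z_t:=\|\Delta_t\|_*^p/\sigma^p,\qquad W_t:=\alpha_t\langle\Delta_t,x^\star-x_t\rangle.
\]
The points $x_t$ and $x_t^{md}$ are determined by $\xi_1,\dots,\xi_{t-1}$, so the moment hypotheses of Lemma~\ref{lem:rec} hold. It remains to check \eqref{eq:rec}. Since $P_{t-1}\ge c_t\|x^\star-x_t\|^q$,
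\[
|W_t|\le\sigma\alpha_tZ_t^{1/p}(P_{t-1}/c_t)^{1/q}=(s_tZ_t)^{1/p}P_{t-1}^{1/q}.
\]

For the recursion, let $v:=\|x_{t+1}-x_t\|$ and $\ell:=\Psi-D^F(\cdot,x_t^{md})$. The function $\ell$ is $H$ plus an affine function, and $\ell\le\Psi$. Since $\|x_{t+1}^{ag}-x_t^{md}\|=\theta_tv$, weak smoothness of $F$ and convexity of $\ell$ give
\begin{equation}\label{eq:upper}
A_t\Psi(x^{ag}_{t+1})\le A_{t-1}\Psi(x_t^{ag})+\alpha_t\ell(x_{t+1})+\tfrac L\kappa A_t(\theta_tv)^\kappa.
\end{equation}
The point $x_{t+1}$ minimizes over $\X$ the function $\phi:=\alpha_t(\ell+\langle\Delta_t,\cdot\rangle)+\gamma_tD^H(\cdot,x_t)$, which is $(\alpha_t+\gamma_t)H$ plus an affine function. By first-order optimality and Schedule~\ref{sched},
\[
\phi(x^\star)-\phi(x_{t+1})\ge D^\phi(x^\star,x_{t+1})\ge\gamma_{t+1}D^H(x^\star,x_{t+1}).
\]
Using $\ell(x^\star)\le\Psi(x^\star)$ and $\gamma_tD^H(x_{t+1},x_t)\ge2c_tv^q$, we obtain
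\[
\alpha_t\ell(x_{t+1})+\gamma_{t+1}D^H(x^\star,x_{t+1})
\le\alpha_t\Psi(x^\star)+\gamma_tD^H(x^\star,x_t)+\alpha_t\langle\Delta_t,x^\star-x_{t+1}\rangle-2c_tv^q.
\]
Adding this to \eqref{eq:upper} and subtracting $A_t\Psi(x^\star)$ gives
\[
P_t\le P_{t-1}+W_t+\Big[\tfrac L\kappa A_t(\theta_tv)^\kappa-c_tv^q\Big]+\Big[\alpha_t\|\Delta_t\|_*v-c_tv^q\Big].
\]
The first bracket is at most $\delta_t$. The second is at most $s_tZ_t$, by \eqref{eq:scalar} with $k=1$.
\end{proof}

\subsection{Geometric, then Polynomial Step-sizes}

Let $\kappa<q$, and recall $\nu,B,S$ from \eqref{eq:notation}. For an integer $n\ge0$, take
\begin{equation}\label{eq:steps}
\alpha_t:=\begin{cases}2^{\,t-n-1},&t\le n,\\ (t-n)^\nu,&t>n,\end{cases}
\qquad\qquad\gamma_t:=2^{-n}+A_{t-1}.
\end{equation}
These step-sizes satisfy Schedule~\ref{sched} with equality, and they do not involve $L$, $\mu$ or $\sigma$.

\begin{theorem}\label{thm:main}
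Let $\kappa<q$. There is a constant $C=C(q,\kappa)$ such that, under Assumption~\ref{as:moment}, Algorithm~\ref{alg} with step-sizes \eqref{eq:steps} satisfies, for all $n\ge0$ and $T\ge1$,
\[
\E\,\Err_{n+T}\le\mathfrak M:=C\Big(\frac{2^{-n}V_0}{T^{\nu+1}}+\frac B{T^{\nu-1}}+\frac S{T^{p-1}}\Big).
\]
If Assumption~\ref{as:tail} also holds, then, whether or not $\X$ is bounded,
\[
\PP\Big[\Err_{n+T}>\mathfrak M+\frac{C\,\Omega\,S}{T^{p-1}}\Big]\le e^{-\Omega}\qquad(\Omega>0).
\]
\end{theorem}

\begin{proof}
We have $\alpha_1=\gamma_1$, and $\alpha_t\le2^\nu\alpha_{t-1}\le2^\nu\gamma_t$ for $t\ge2$. Hence $A_t\lesssim\gamma_t$, so $c_t\gtrsim\mu A_t$. Inequality \eqref{eq:scalar} with $k=\kappa$, and the definition of $s_t$, then give
\[
\delta_t\lesssim B\,\alpha_t\theta_t^{\nu-1},\qquad s_t\lesssim S\,\alpha_t\theta_t^{p-1}.
\]
For $j\ge1$ we have $A_{n+j}\ge j^{\nu+1}/(\nu+1)$, so $\theta_{n+j}\le(\nu+1)/j$. The first $n$ weights sum to less than $1$, and $\theta_t\le1$. Therefore, with $N:=n+T$ and $a\in\{\nu-1,p-1\}\subset[0,\nu]$,
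\[
\sum_{t\le N}\alpha_t\theta_t^a\le1+(\nu+1)^a\sum_{j\le T}j^{\nu-a}\lesssim T^{\nu+1-a}.
\]
Thus $\bar\delta\lesssim2^{-n}V_0+BT^2$ and $\bar s\lesssim ST^{\nu+2-p}$. Since $\gamma_{N+1}\ge A_N\gtrsim T^{\nu+1}$, we have $\Err_N\lesssim P_N/T^{\nu+1}$. Both claims now follow from Theorem~\ref{thm:general}.
\end{proof}

\paragraph{Complexity.} Take $n=\lceil\log_2(1+V_0/\epsilon)\rceil$, and let $T$ be a large enough constant multiple of $1+(B/\epsilon)^{1/(\nu-1)}+(S/\epsilon)^{q-1}$, rounded up. The expected error is then at most $\epsilon$ after
\[
n+T\lesssim1+\log\Big(1+\frac{V_0}\epsilon\Big)
+\Big[\Big(\frac L\mu\Big)^{\kappa}\Big(\frac L\epsilon\Big)^{q-\kappa}\Big]^{\frac1{q\kappa-q+\kappa}}
+\frac\sigma\mu\Big(\frac\sigma\epsilon\Big)^{q-1}
\]
oracle calls. For error at most $\epsilon$ with probability $1-\beta$, take $\Omega=\ln(1/\beta)$. This multiplies only the last term, by $O(\ln^{q-1}(2/\beta))$, and proves the last column of Table~\ref{tab}. If $V_0$ is unknown, the choice $n=T$ achieves the same complexity.

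\begin{remark}[The case $\kappa=q=2$]\label{rem:smooth}
Here the weights must grow more slowly. Let $K$ be the least positive integer with $K^2\ge8L/\mu$. Starting from $b_0=0$, set
\[
u_t:=\min\big\{1,\max\{2^{-n},b_{t-1}/K\}\big\},\quad b_t:=b_{t-1}+u_t,\quad A_t:=b_t^2,\quad\gamma_t:=4^{-n}K^2+A_{t-1}.
\]
Schedule~\ref{sched} holds, with $\alpha_t=A_t-A_{t-1}\le2b_tu_t$. Moreover, $A_t\theta_t^2\le4u_t^2\le4\gamma_t/K^2$ and $A_t\le4\gamma_t$. Hence $\delta_t=0$ and $s_t\le64\sigma^2u_t/\mu$, so that $\bar\delta=4^{-n}K^2V_0$ and $\bar s\le64\sigma^2b_N/\mu$.

We have $b_K\ge2^{-n}K$. From then on, $b_t$ at least doubles every $K$ steps until it reaches $K$, after which it increases by $1$ per step. So $b_N\ge T$ for $N=nK+T$ and $T\ge K$; if $n=0$, this holds for all $T\ge1$. Since $\Err_N\le P_N/b_N^2$, Theorem~\ref{thm:general} gives both conclusions of Theorem~\ref{thm:main} for $\Err_N$, with
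\[
\mathfrak M=C\Big(\frac{4^{-n}K^2V_0}{T^2}+\frac{\sigma^2}{\mu T}\Big).
\]
For $n=0$ this is the rate stated in \cite{AGL} for this case. Taking $n$ logarithmic in $V_0/\epsilon$ gives the complexity $O\big(K\log(2+V_0/\epsilon)+\sigma^2/(\mu\epsilon)\big)$.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}

This section is independent of the proof above. For the near-optimality of the deterministic cost we refer to \cite{DG}, as \cite{AGL} does. The stochastic cost is optimal by a two-point construction in \cite{AGL}, which follows Nemirovski and Yudin \cite{NY}. We recall it with explicit parameters and claim no novelty for it.

\begin{proposition}
Let $\sigma,\epsilon>0$, and suppose that $s:=(8p)^{q-1}\mu\epsilon^{q-1}/\sigma^q\le1$. For every algorithm making $T$ oracle calls, there is an instance satisfying Assumption~\ref{as:moment} on which its optimality gap exceeds $\epsilon$ with probability at least $\frac12(1-s)^T$. This probability is at least $\frac14$ when $T\le1/(2s)$.
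\end{proposition}

\begin{proof}
On $\X=\R$, let $H(x):=2^{q-2}\mu|x|^q/q$, which is $(\mu,q)$-uniformly convex \cite[Lemma~4]{Nes08}. Let $F_\pm(x):=\pm gx$ with $g:=\sigma s^{1/q}/2$. The oracle returns $\pm g/s$ with probability $s$, and $0$ otherwise. It is unbiased, and its error has $L^p$ norm at most $gs^{-1/q}+g\le\sigma$.

Both objectives $\Psi_\pm=F_\pm+H$ have minimum $-\frac1pg^p(2^{q-2}\mu)^{1-p}=-2\epsilon$, while $\Psi_++\Psi_-\ge0$. So no point is $\epsilon$-optimal for both. With probability $(1-s)^T$ every answer is $0$, and given this event, the law of the output does not depend on the sign. For one of the two signs, the output then fails with conditional probability at least $\frac12$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGL} A.~d'Aspremont, C.~Guzm\'an and C.~Lezane, \emph{Optimal algorithms for stochastic complementary composite minimization}, arXiv:2211.01758, 2022. All references are to the arXiv version.

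\bibitem{CH} Y.~Carmon and O.~Hinder, \emph{Making SGD parameter-free}, COLT, 2022.

\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an, \emph{Complementary composite minimization, small gradients in general norms, and applications}, arXiv:2101.11041, 2021.

\bibitem{EN} A.~Ene and H.~L.~Nguyen, \emph{High probability convergence for accelerated stochastic mirror descent}, arXiv:2210.00679, 2022.

\bibitem{GL} S.~Ghadimi and G.~Lan, \emph{Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization}, parts I and II, SIAM J. Optim. 22 (2012) and 23 (2013).

\bibitem{HLPR} N.~J.~A.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa, \emph{Tight analyses for non-smooth stochastic gradient descent}, arXiv:1812.05217, 2018.

\bibitem{Ito} M.~Ito, \emph{New results on subgradient methods for strongly convex optimization problems with a unified analysis}, arXiv:1504.03534, 2015.

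\bibitem{KM} A.~Kulunchakov and J.~Mairal, \emph{Estimate sequences for stochastic composite optimization: variance reduction, acceleration, and robustness to noise}, arXiv:1901.08788, 2019.

\bibitem{KVDG} I.~Kuruzov, A.~Vyguzov, I.~Dorofeev and A.~Gasnikov, \emph{Universal restart-free proximal acceleration with upper and lower curvature adaptation}, arXiv:2611.41731, 2026.

\bibitem{Lan} G.~Lan, \emph{An optimal method for stochastic composite optimization}, Math. Program. 133 (2012).

\bibitem{LNNEN} Z.~Liu, T.~D.~Nguyen, T.~H.~Nguyen, A.~Ene and H.~L.~Nguyen, \emph{High probability convergence of stochastic gradient methods}, arXiv:2302.14843, 2023.

\bibitem{LZ} Z.~Liu and Z.~Zhou, \emph{Revisiting the last-iterate convergence of stochastic gradient methods}, arXiv:2312.08531, 2023.

\bibitem{NY} A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

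\bibitem{Nes08} Yu.~Nesterov, \emph{Accelerating the cubic regularization of Newton's method on convex problems}, Math. Program. 112 (2008).

\bibitem{Nes15} Yu.~Nesterov, \emph{Universal gradient methods for convex optimization problems}, Math. Program. 152 (2015).

\bibitem{Park} J.~Park, \emph{Fast gradient methods for uniformly convex and weakly smooth problems}, arXiv:2103.12349, 2021.

\bibitem{Stich} S.~U.~Stich, \emph{Unified optimal analysis of the (stochastic) gradient method}, arXiv:1907.04232, 2019.

\bibitem{Tseng} P.~Tseng, \emph{On accelerated proximal gradient methods for convex-concave optimization}, manuscript, 2008.

\end{thebibliography}

\appendix

\section{Why the two adjustments are needed}\label{app}

Take $q=2$, $\kappa=\frac32$, $\mu=1$, $\sigma=0$ and $\X=\R$, with
\[
F(x)=\tfrac23L\max\{x,0\}^{3/2},\qquad H(x)=\tfrac12x^2.
\]
Then $x^\star=0$, $\nu=6$ and $B=L^4$, and the update of Algorithm~\ref{alg} is
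\[
x_{t+1}=\frac{\gamma_tx_t-\alpha_tF'(x_t^{md})}{\gamma_t+\alpha_t}.
\]

\paragraph{The factor $L/\mu$.} Let $L=0$ and $x_1=1$. Read literally, the right side of \eqref{eq:target} vanishes. Yet $x_t\neq0$ for all $t$, for any positive step-sizes. This is why we read the factor as $\max\{1,L/\mu\}$. For $0<L<\mu$, Theorem~\ref{thm:main} still recovers the literal factor after $n=O(1+\log(\mu/L))$ additional steps.

\paragraph{The step-sizes.} For this instance, \cite[Theorem~3.4]{AGL} prescribes $\alpha_t=(t+\tau+1)^4$ and $\gamma_t=(t+\tau)^5/5$, where $\tau$ is an absolute constant times $\sqrt L$. Let $L\to\infty$, with $x_1=\tau^{3/2}$ and $T=\lceil\tau\rceil$. Then $\alpha_t/\gamma_t\asymp1/\tau$ for $t\le T$, and $F'(x_1)\asymp\tau^{11/4}$. The first step therefore overshoots, with $-x_2\asymp\tau^{7/4}$. Since $x_2^{ag}=x_2$, all later points are negative and all later gradients vanish. Hence
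\[
\Err_T\ge\tfrac12x_{T+1}^2=\tfrac12x_2^2\prod_{t=2}^T(1+\alpha_t/\gamma_t)^{-2}\asymp\tau^{7/2}.
\]
The right side of \eqref{eq:target} is only $(L^{5/2}V_0+L^4)/T^5\asymp\tau^3$. So \eqref{eq:target} fails for these step-sizes, although by Theorem~\ref{thm:main} it holds for \eqref{eq:steps} with $n=0$.

\end{document}
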